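\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{A Short Proof of Asymptotic Normality for a \\
Heteroskedasticity Robust LM Type Specification Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{korolev} shows that a heteroskedasticity robust Lagrange Multiplier (LM)
statistic for semiparametric series regression is asymptotically standard normal
when it is centered and scaled by the number of restrictions. This paper gives a
short and self-contained proof. Once the regressors are held fixed, the argument
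runs on one number, the largest leverage in the unrestricted regression. Two
second moment bounds remove the estimated variance matrix, and a Lindeberg
replacement gives the limit. I keep the original rate conditions and two
conventions that the original proof uses tacitly, and I show by example that the
statement is false if either convention is dropped. A refinement of the argument
weakens the rate conditions.
\end{abstract}

\section{Introduction}

A researcher who has estimated a semiparametric model by series methods can check
it by asking whether further series terms explain the residuals. For the check to
detect general alternatives, the number of added terms must grow with the sample
size, and the usual $\chi^2$ theory no longer applies. Theorem~1 of
\citet{korolev} supplies the null distribution: the robust LM statistic with $r_n$
added terms, centered by $r_n$ and divided by $\sqrt{2r_n}$, is asymptotically
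standard normal.

The original proof has eight auxiliary lemmas. It orthonormalizes the basis,
imports a convergence rate for series estimators, and compares the residualized
test regressors with the original ones. It then follows \citet{gupta} in
verifying the conditions of the martingale central limit theorem of
\citet{scott}, which takes several pages of moment calculations.

In this paper I give a proof that needs none of these steps. The null regressors
and the residualized test regressors both lie in the column space of the
unrestricted regression. Hence a bound $\ell$ on the leverages of that regression
controls both the weight of each observation in the score and the estimation
noise in each residual. The error in the variance estimate and the error in the
normal approximation then each contribute at most the order $r_n\sqrt{\ell}$, and
$r_n\sqrt{\ell}\to0$ is one of the original rate conditions. The only limit
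theorem that I quote is the classical one for i.i.d.\ scalar variables.

The tools themselves are known. The replacement method is due to
\citet{lindeberg}. It was applied to norms in Hilbert space by \citet{kuelbs},
and to quadratic forms of growing dimension by \citet{xu} and \citet{pouzo}, whose
work is the closest to my Lemma~\ref{clt}. \citet{bentkus} gives a dimension-free
normal approximation on Euclidean balls for i.i.d.\ summands, and \citet{peng}
treat quadratic forms by martingale methods. I claim no novelty for
Lemma~\ref{clt}, and I prove it in full. Lemma~\ref{lev} is the Gram matrix
argument of \citet{newey}, and leverage conditions go back at least to
\citet{huber}. What this paper adds is the direct reduction of the feasible
statistic, with its estimated residuals and weighting matrix, to these two facts.

Series tests of parametric models were developed by \citet{dejong}, \citet{hong},
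and \citet{donald}. \citet{anatolyev} also condition on the regressors and allow
far more restrictions, but they study the $F$ statistic with leave-out critical
values rather than the statistic considered here.

Section~\ref{model} sets up the test, and Section~\ref{theory} states and
discusses the results. Section~\ref{conclusion} concludes. Appendix~\ref{proofs}
contains the entire proof of Theorem~\ref{main}. The supplement, which that proof
does not use, contains the refinement and the counterexamples.

\section{The Model and Specification Test}\label{model}

\subsection{The Model and Null Hypothesis}

The data are $(Y_i,X_i')'$, $i=1,\dots,n$. Write $g(X_i)=E[Y_i|X_i]$ and
$\eps_i=Y_i-g(X_i)$. The null hypothesis $H_0$ says that
$g(X_i)=f(X_i,\theta_0,h_0)$ almost surely, where $f$ is known, $\theta_0$ is a
finite-dimensional parameter, and $h_0$ is a vector of unknown functions.

\subsection{Series Estimators and Test Statistic}

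The null model is estimated with $m=m_n$ series terms $W_i=W^m(X_i)$, and it is
tested with $r=r_n$ further terms $Z_i=Z^r(X_i)$. Put $P_i=(W_i',Z_i')'$ and
$k=m+r$. Symbols without the index $i$ stack the observations. Under $H_0$,
\[
Y=W\beta_1+R+\eps,\qquad R_i=f(X_i,\theta_0,h_0)-W_i'\beta_1 .
\]
Let $P_W=W(W'W)^{-1}W'$ and $M_W=I-P_W$. Define
$\tilde\eps=M_WY=M_W(\eps+R)$, $\tilde Z=M_WZ$, and
$\tilde\Sigma=\mathrm{diag}(\tilde\eps_1^2,\dots,\tilde\eps_n^2)$. The test uses
\[
\xi_{HC}=\tilde\eps'\tilde Z(\tilde Z'\tilde\Sigma\tilde Z)^{-1}\tilde Z'\tilde\eps,
\qquad t_{HC,r}=\frac{\xi_{HC}-r}{\sqrt{2r}} .
\]
The theorems below include the assertion that these inverses exist with
probability approaching one (w.p.a.1).

Throughout, $\|A\|=[\mathrm{tr}(A'A)]^{1/2}$ and $\|A\|_{\op}$ is the operator
norm. Inequalities between symmetric matrices are in the positive semidefinite
order. The constant $c>0$ is fixed, while $C$ may change from line to line.
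Neither depends on $n$.

\section{Asymptotic Theory}\label{theory}

\subsection{Behavior of the Test Statistic under the Null}

The five assumptions are those of \citet{korolev}. Let
$\sigma_i^2=E[\eps_i^2|X_i]$ and $\mu_{4,i}=E[\eps_i^4|X_i]$.

\begin{assumption}\label{dgp}
The observations are i.i.d., and $X_i$ has compact support $\mathcal X$.
\end{assumption}

\begin{assumption}\label{errors}
Almost surely $c\le\sigma_i^2\le C$. For some $\delta>0$,
$E|\eps_i|^{4+\delta}\le C$.
\end{assumption}

\begin{assumption}\label{basis}
For all $m$ and $r$, some nonsingular linear transformations $\bar W^m$ of $W^m$
and $\bar Z^r$ of $Z^r$, stacked as $\bar P^k=(\bar W^{m\prime},\bar Z^{r\prime})'$,
satisfy
\begin{enumerate}
\item[(a)] $\|\bar W^m(x)\|\le\zeta(m)$, $\|\bar Z^r(x)\|\le\zeta(r)$, and
$\|\bar P^k(x)\|\le\zeta(k)$ on $\mathcal X$, for a sequence of constants
$\zeta(\cdot)$;
\item[(b)] $E[\bar P^k(X_i)\bar P^k(X_i)']\ge cI_k$.
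\end{enumerate}
\end{assumption}

\begin{assumption}\label{approx}
For some $\alpha>0$, the vector $\beta_1$ can be chosen so that
$\sup_{x\in\mathcal X}|f(x,\theta_0,h_0)-W^m(x)'\beta_1|=O(m^{-\alpha})$.
\end{assumption}

\begin{assumption}\label{rates}
As $n\to\infty$, $r\to\infty$ and
\begin{align}
(m/n+m^{-2\alpha})\,\zeta(r)^2r^{1/2}&\to0,\label{r1}\\
\zeta(r)\,r/n^{1/2}&\to0,\label{r2}\\
nm^{-2\alpha}/r^{1/2}&\to0.\label{r3}
\end{align}
\end{assumption}

The original proof reads these assumptions with two conventions, which I make
explicit. Let $\zeta_n=\sup_{x\in\mathcal X}\|\bar P^{k}(x)\|$, so that
$\zeta_n\le\zeta(k)$.
\begin{enumerate}
\item[(C1)] The moment bound in Assumption~\ref{errors} holds conditionally on
$X_i$. I use only its consequence $\mu_{4,i}\le C$.
\item[(C2)] $\zeta_n=O(\zeta(r))$. This holds, for instance, if $m=O(r)$ and
$\zeta$ is a power function, or if $m\le r$ and $\zeta$ is nondecreasing.
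\end{enumerate}
In \citet{korolev}, (C1) enters the proofs of Lemmas A.7 and A.8, which condition
on the regressors and bound $\mu_{4,i}$ by a constant. Convention (C2) enters the
proofs of Lemmas A.3 and A.4, which apply \eqref{r2} with $\zeta(k)$ in place of
$\zeta(r)$, and Section 3.2 of that paper confines attention to $\lim m/k<1$. The
panel data version in \citet{panel} lists a bound on conditional fourth moments
and a rate condition on $\zeta(k)$ among its hypotheses. Neither convention can
simply be omitted: Section~\ref{counter} shows that the following theorem would
then be false.

\begin{theorem}[\citealp{korolev}, Theorem 1]\label{main}
Let $H_0$ and Assumptions \ref{dgp}--\ref{rates} hold, with conventions (C1) and
(C2). Then $t_{HC,r}\stackrel{d}{\to}N(0,1)$.
\end{theorem}

\subsection{Behavior under Weaker Conditions}

One more moment calculation gives a stronger result, which uses neither
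\eqref{r1} nor \eqref{r2}.

\begin{theorem}\label{sharp}
Let $H_0$ and Assumptions \ref{dgp}, \ref{basis}, and \ref{approx} hold. Suppose
that $c\le\sigma_i^2\le C$, that $r\to\infty$, and that \eqref{r3} holds. Then
$t_{HC,r}\stackrel{d}{\to}N(0,1)$ under either of the following conditions:
\begin{enumerate}
\item[(a)] $\mu_{4,i}\le C$ and $\zeta_n^2k/n\to0$;
\item[(b)] $E[\eps_i^4]<\infty$ and $\zeta_n^4/n\to0$.
\end{enumerate}
\end{theorem}

If (C2) holds and $\zeta(r)=O(r)$, then \eqref{r2} implies $\zeta_n^4/n\to0$.
Part (b) therefore removes (C1) for the two bases considered in \citet{korolev}.

\begin{corollary}
Suppose that $m=O(r)$ and that $\zeta(a)=Ca^{1/2}$, as for splines, or
$\zeta(a)=Ca$, as for power series. Then $H_0$ and Assumptions
\ref{dgp}--\ref{rates} alone imply $t_{HC,r}\stackrel{d}{\to}N(0,1)$.
\end{corollary}

\subsection{Discussion of the Results}

Two choices make the proof short. First, I standardize the score by its exact
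variance given the regressors. The matrix $\tilde Z$ is then nonrandom, and it
never has to be compared with $Z$ or with a population counterpart. Second, I
write the variance estimate as a Gram matrix $(A+D)'(A+D)$, where $A$ is built
from the errors and $D$ from the differences between residuals and errors. The
effect of estimating the null model is then bounded through $E\|D\|^2$, which
takes one line to compute.

This route also avoids two inequalities in the original argument that do not hold
in general. Step 1 there bounds a bilinear form $|R'B\eps|$ by a multiple of
$|R'\eps|$. The proof of Lemma A.5 there bounds
$\|\sum_ia_i\tilde Z_i\tilde Z_i'\|$ by $\max_i\|\tilde Z_i\|^2|\sum_ia_i|$ for
weights $a_i$ of both signs.

The rate in Theorem~\ref{sharp}(a) is the one that \citet{newey} uses for
consistency of series estimators. It is weaker than the condition
$\zeta(k)^2kr^{1/2}/n\to0$ used in the proof of Lemma A.3 of \citet{korolev}.
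When $m=O(r)$, it asks for $r^2/n\to0$ with splines and $r^3/n\to0$ with power
series, whereas \eqref{r2} asks for $r^3/n\to0$ and $r^4/n\to0$.

\section{Conclusion}\label{conclusion}

The null distribution of the robust series LM test follows from a leverage bound,
two second moment bounds, and a Taylor expansion. The same argument, slightly
refined, allows more series terms than the original theorem. I have not tried to
find the fastest admissible growth rate, and the results of \citet{korolev} on
power and the bootstrap are outside the scope of this paper.

\appendix
\section{Proofs and Auxiliary Results}\label{proofs}

\subsection{Auxiliary Lemmas}

If $u_1,\dots,u_n$ are independent random vectors with $\sum_iE[u_iu_i']=I$, then
\begin{equation}\label{gram}
E\Big\|\sum_iu_iu_i'-I\Big\|^2\le\sum_iE\|u_i\|^4,
\end{equation}
because variances add and $\|u_iu_i'\|=\|u_i\|^2$. The two lemmas below are
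proved in Section~\ref{lemmaproofs}.

\begin{lemma}\label{lev}
Let Assumptions \ref{dgp} and \ref{basis} hold, and put $\ell=2\zeta_n^2/(cn)$.
Let $\mathcal E_n$ be the event that $P$ has full column rank and every diagonal
entry of $\Pi=P(P'P)^{-1}P'$ is at most $\ell$. If $\ell k\to0$, then
$\Pr(\mathcal E_n)\to1$.
\end{lemma}

\begin{lemma}\label{clt}
For each $n$, let $u_1,\dots,u_n$ be independent mean zero vectors in
$\mathbb R^r$ with $\sum_iE[u_iu_i']=I_r$, and put $\kappa=\sum_iE\|u_i\|^4$. If
$r\to\infty$ and $r\kappa\to0$, then
$(\|\sum_iu_i\|^2-r)/\sqrt{2r}\stackrel{d}{\to}N(0,1)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{main}}\label{mainproof}

By (C2), condition \eqref{r1} gives $\ell m\to0$ and \eqref{r2} gives
$\ell r^2\to0$. Hence $\ell k\to0$ and $\Pr(\mathcal E_n)\to1$. From now on, fix
the regressors, for each $n$, at an arbitrary point of $\mathcal E_n$ at which the
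almost sure assumptions hold. This suffices, because convergence along every such
sequence makes $\Pr(t_{HC,r}\le s\,|\,X_1,\dots,X_n)$ converge uniformly over
these points for each $s$. The errors are now independent with mean zero, and
$\|R\|^2=o(\sqrt r)$ by Assumption~\ref{approx} and \eqref{r3}.

\medskip\noindent\emph{Step 1. Standardize the score.}
Let $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$ and
$V=\tilde Z(\tilde Z'\Sigma\tilde Z)^{-1/2}$, with rows $v_i'$. Then
$V'\Sigma V=I_r$, so $V'V\le c^{-1}I_r$. The columns of $V$ and $W$ lie in the
range of $\Pi$, so $VV'\le c^{-1}\Pi$ and $P_W\le\Pi$. Thus
\begin{equation}\label{basic}
\|v_i\|^2\le C\Pi_{ii}\le C\ell,\qquad (P_W)_{ii}\le\ell,\qquad
\sum_i\|v_i\|^2\le Cr .
\end{equation}
The vectors $u_i=\eps_iv_i$ satisfy $\sum_iE[u_iu_i']=I_r$, and by (C1),
$\kappa=\sum_i\mu_{4,i}\|v_i\|^4\le C\ell r$. Since $M_WV=V$,
\begin{equation}\label{xi}
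\xi_{HC}=(S+b)'\hat\Omega^{-1}(S+b),\qquad
S=\sum_iu_i,\quad b=V'R,\quad \hat\Omega=V'\tilde\Sigma V .
\end{equation}

\noindent\emph{Step 2. Bound the error in the variance estimate.}
Let $d=\tilde\eps-\eps=M_WR-P_W\eps$. Let $A$ and $D$ be the matrices with rows
$\eps_iv_i'$ and $d_iv_i'$, so that $\hat\Omega=(A+D)'(A+D)$. As $P_W$ is an
orthogonal projection, $E[d_i^2]\le(M_WR)_i^2+C(P_W)_{ii}$. By \eqref{gram} and
\eqref{basic},
\begin{equation}\label{two}
E\|A'A-I\|^2\le\kappa,\qquad
E\|D\|^2=\sum_i\|v_i\|^2E[d_i^2]\le C\ell(\|R\|^2+r)\le C\ell r .
\end{equation}
In particular, $\|A\|_{\op}=O_p(1)$. Therefore
\begin{equation}\label{omega}
\|\hat\Omega-I\|\le\|A'A-I\|+2\|A\|_{\op}\|D\|+\|D\|^2
=O_p(\sqrt{\ell r})=o_p(r^{-1/2}).
\end{equation}

\noindent\emph{Step 3. Pass to the limit.}
We have $E\|S\|^2=r$ and $E[(b'S)^2]=\|b\|^2\le C\|R\|^2=o(\sqrt r)$. By
\eqref{xi} and \eqref{omega}, $\hat\Omega$ is invertible w.p.a.1 and
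\[
\xi_{HC}=\|S+b\|^2\big(1+o_p(r^{-1/2})\big)=\|S\|^2+o_p(\sqrt r).
\]
Since $r\kappa\le C\ell r^2\to0$, Lemma~\ref{clt} completes the proof. \qed

\subsection{Proofs of Auxiliary Lemmas}\label{lemmaproofs}

\begin{proof}[Proof of Lemma~\ref{lev}]
Let $Q=E[\bar P^k(X_i)\bar P^k(X_i)']$ and $p_i=(nQ)^{-1/2}\bar P^k(X_i)$. Then
$\|p_i\|^2\le\ell/2$ and $\sum_iE[p_ip_i']=I_k$, so
$\sum_iE\|p_i\|^4\le\ell k\to0$. By \eqref{gram}, $\sum_ip_ip_i'\ge I_k/2$
w.p.a.1. On that event $P$ has full column rank. Since $\Pi$ does not depend on
the choice of basis, $\Pi_{ii}=p_i'(\sum_jp_jp_j')^{-1}p_i\le2\|p_i\|^2\le\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{clt}]
Fix a smooth function $\phi$ with compact support. Put
$q(x)=(\|x\|^2-r)/\sqrt{2r}$ and $F(x)=\phi(q(x))$. The third derivative of $F$ at
$x$ in the direction $y$ is
\begin{equation}\label{third}
(2/r)^{3/2}\,\phi'''(q(x))\,(x'y)^3+(6/r)\,\phi''(q(x))\,(x'y)\|y\|^2 .
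\end{equation}
It vanishes unless $\|x\|\le C\sqrt r$. So it is at most $C\|y\|^3$ in absolute
value, where $C$ depends only on $\phi$.

Take $\gamma_i\sim N(0,E[u_iu_i'])$, independent of each other and of the $u_j$,
and let $T_i=\sum_{j<i}u_j+\sum_{j>i}\gamma_j$. Then
\[
F\Big(\sum_iu_i\Big)-F\Big(\sum_i\gamma_i\Big)
=\sum_i\big[F(T_i+u_i)-F(T_i+\gamma_i)\big].
\]
Expand both terms in each bracket to second order around $T_i$. The two Taylor
polynomials have the same expectation, because $u_i$ and $\gamma_i$ are
independent of $T_i$ and share their first two moments. Hence
\[
\Big|EF\Big(\sum_iu_i\Big)-EF\Big(\sum_i\gamma_i\Big)\Big|
\le C\sum_i\big(E\|u_i\|^3+E\|\gamma_i\|^3\big)\le C\sqrt{r\kappa}\to0 .
\]
The last inequality is Cauchy--Schwarz, with
$\sum_iE\|u_i\|^2=\sum_iE\|\gamma_i\|^2=r$ and
$E\|\gamma_i\|^4\le3(E\|\gamma_i\|^2)^2\le3E\|u_i\|^4$. Finally,
$\|\sum_i\gamma_i\|^2$ is $\chi^2(r)$, so $q(\sum_i\gamma_i)\stackrel{d}{\to}N(0,1)$
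by the classical central limit theorem. As $\phi$ was arbitrary,
$q(\sum_iu_i)$ has the same limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anatolyev and S{\o}lvsten(2023)]{anatolyev}
Anatolyev, S. and M. S{\o}lvsten (2023). Testing many restrictions under
heteroskedasticity. \emph{Journal of Econometrics} 236. arXiv:2003.07320.

\bibitem[Bentkus(2003)]{bentkus}
Bentkus, V. (2003). On the dependence of the Berry--Esseen bound on dimension.
\emph{Journal of Statistical Planning and Inference} 113, 385--402.

\bibitem[de Jong and Bierens(1994)]{dejong}
de Jong, R. M. and H. J. Bierens (1994). On the limit behavior of a chi-square
type test if the number of conditional moments tested approaches infinity.
\emph{Econometric Theory} 10, 70--90.

\bibitem[Donald et~al.(2003)]{donald}
Donald, S. G., G. W. Imbens, and W. K. Newey (2003). Empirical likelihood
estimation and consistent tests with conditional moment restrictions.
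\emph{Journal of Econometrics} 117, 55--93.

\bibitem[Gupta(2018)]{gupta}
Gupta, A. (2018). Nonparametric specification testing via the trinity of tests.
\emph{Journal of Econometrics} 203, 169--185.

\bibitem[Hong and White(1995)]{hong}
Hong, Y. and H. White (1995). Consistent specification testing via nonparametric
series regression. \emph{Econometrica} 63, 1133--1159.

\bibitem[Huber(1973)]{huber}
Huber, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo.
\emph{Annals of Statistics} 1, 799--821.

\bibitem[Korolev(2019a)]{korolev}
Korolev, I. (2019a). A consistent heteroskedasticity robust LM type specification
test for semiparametric models. arXiv:1810.07620, version of November 7, 2019.

\bibitem[Korolev(2019b)]{panel}
Korolev, I. (2019b). A consistent LM type specification test for semiparametric
panel data models. arXiv:1909.05649.

\bibitem[Kuelbs and Kurtz(1974)]{kuelbs}
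Kuelbs, J. and T. Kurtz (1974). Berry--Esseen estimates in Hilbert space and an
application to the law of the iterated logarithm. \emph{Annals of Probability} 2,
387--407.

\bibitem[Lindeberg(1922)]{lindeberg}
Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der
Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift} 15, 211--225.

\bibitem[Newey(1997)]{newey}
Newey, W. K. (1997). Convergence rates and asymptotic normality for series
estimators. \emph{Journal of Econometrics} 79, 147--168.

\bibitem[Peng and Schick(2018)]{peng}
Peng, H. and A. Schick (2018). Asymptotic normality of quadratic forms with
random vectors of increasing dimension. \emph{Journal of Multivariate Analysis}
164, 22--39.

\bibitem[Pouzo(2015)]{pouzo}
Pouzo, D. (2015). Bootstrap consistency for quadratic forms of sample averages
with increasing dimension. \emph{Electronic Journal of Statistics} 9.
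arXiv:1411.2701.

\bibitem[Scott(1973)]{scott}
Scott, D. J. (1973). Central limit theorems for martingales and for processes
with stationary increments using a Skorokhod representation approach.
\emph{Advances in Applied Probability} 5, 119--137.

\bibitem[Xu et~al.(2014)]{xu}
Xu, M., D. Zhang, and W. B. Wu (2014). $L^2$ asymptotics for high-dimensional
data. arXiv:1405.7244.

\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}\Large\bfseries Supplement\end{center}

\section{Proof of Theorem~\ref{sharp}}

Assumption~\ref{basis} gives $ck\le\zeta_n^2$, so $\ell k\to0$ in both cases and
Lemma~\ref{lev} applies. On $\mathcal E_n$, let $K=\sum_i\mu_{4,i}\Pi_{ii}^2$. In
case (a), $K\le C\ell\,\mathrm{tr}(\Pi)=C\ell k$. In case (b),
$K\le\ell^2\sum_i\mu_{4,i}=O_p(\zeta_n^4/n)$. We may therefore shrink
$\mathcal E_n$, keeping $\Pr(\mathcal E_n)\to1$, so that $K\to0$ uniformly on it.

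Fix the regressors as in Section~\ref{mainproof} and keep the notation used
there. Equations \eqref{basic}, \eqref{xi}, and \eqref{two} do not use (C1) and
remain valid. Now $\kappa\le CK\to0$ and $\ell r\to0$, so
$\|A\|_{\op}=O_p(1)$, $\|D\|=o_p(1)$, and $\|\hat\Omega-I\|=o_p(1)$.

\medskip\noindent\emph{Step 1. Lemma~\ref{clt} holds if only $\kappa\to0$.}
Since \eqref{third} vanishes unless $\|x\|\le C\sqrt r$, its absolute value is also
at most $C|x'y|\,\|y\|^2/\sqrt r$. The Taylor remainder at $T_i$ with increment $y$
is thus at most $C(|T_i'y|\,\|y\|^2+\|y\|^4)/\sqrt r$. As $E[T_iT_i']\le I$, we
have $E|T_i'y|\le\|y\|$ for fixed $y$. By independence, the expected remainders
sum to at most $C(\sqrt{r\kappa}+\kappa)/\sqrt r\to0$.

\medskip\noindent\emph{Step 2. $\|(\hat\Omega-I)S\|=o_p(1)$.}
Since $A'D=D'A$,
\[
(\hat\Omega-I)S=(A'A-I)S+(2A+D)'DS .
\]
It is enough to show that $(A'A-I)S$ and $DS$ are $o_p(1)$ in norm. Let
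$\eta_i=\eps_i^2-\sigma_i^2$ and $w_i=\eta_i\|v_i\|^2$. Then
\[
(A'A-I)S=A'w+\sum_{i\ne j}\eta_i\eps_j(v_i'v_j)v_i ,
\]
and $E\|w\|^2\le\kappa$. Two terms of the double sum are orthogonal in $L^2$
unless they involve the same unordered pair of indices. Its second moment is
therefore at most
$2\sum_i\mu_{4,i}\|v_i\|^2\sum_j\sigma_j^2(v_i'v_j)^2=2\kappa\to0$.

Next, the entries of $DS$ are $d_i\,v_i'S$, and $v_i'S=(VV'\eps)_i$. Hence
\[
\|DS\|^2\le2\sum_i(M_WR)_i^2(v_i'S)^2+\sum_i(P_W\eps)_i^4+\sum_i(VV'\eps)_i^4 .
\]
The first term has expectation at most $C\ell\|R\|^2\to0$. Let $B$ be $P_W$ or
$VV'$. It is symmetric with $B^2\le C\Pi$, so $\sum_jB_{ij}^2\le C\Pi_{ii}$.
Using $\mu_{4,i}\ge c^2$,
\[
E\sum_i(B\eps)_i^4\le3\sum_i\Big(\sum_j\sigma_j^2B_{ij}^2\Big)^2
+\sum_j\mu_{4,j}\sum_iB_{ij}^4\le CK\to0 .
\]

\noindent\emph{Step 3. Pass to the limit.}
By Step 2, $e=\hat\Omega^{-1}S-S$ satisfies $\|e\|=o_p(1)$. As before,
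$E\|S\|^2=r$ and $E[(b'S)^2]=\|b\|^2=o(\sqrt r)$. Thus
\[
\xi_{HC}=\|S\|^2+2b'S+(S+2b)'e+b'\hat\Omega^{-1}b=\|S\|^2+o_p(\sqrt r),
\]
and Step 1 gives the result. \qed

\section{Counterexamples}\label{counter}

In both examples $X_i$ is uniform on $[0,1]$ and $Y_i=\eps_i$. The null model is
the closed linear span of the functions $W_j$ defined below. Thus $H_0$ holds with
$R=0$, and we may take $\alpha=6$. Choose disjoint intervals $J_j\subset[0,1/2]$
of lengths $j^{-8}/4$, $j\ge1$. The functions
\[
\psi_j(x)=2j^4\,1\{x\in J_j\},\qquad \varphi_j(x)=2\cos(2\pi jx)\,1\{x>1/2\}
\]
together form an orthonormal system. Let $\zeta(a)=2a^4$ and
$r=\lfloor n^{1/11}\rfloor$. Then Assumption~\ref{rates} holds whenever
$r\le m\le r^2$.

\begin{example}[(C1) cannot be dropped]
Take $W_j=\varphi_j$, $Z_j=\psi_j$, and $m=r$. Assumption~\ref{basis} and (C2)
hold. Given $X_i\in J_j$, let $\eps_i$ equal $j^2$ with probability $1/(1+j^4)$
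and $-j^{-2}$ otherwise. Elsewhere, let $\eps_i$ be standard normal. Then
$E[\eps_i|X_i]=0$, $\sigma_i^2=1$, and
$E|\eps_i|^5\le C+C\sum_jj^{-8}j^6<\infty$, so Assumption~\ref{errors} holds.

By Lemma~\ref{lev}, $P$ has full column rank w.p.a.1. The supports of the $W_j$
are disjoint from those of the $Z_j$, so
\[
\xi_{HC}=\sum_{j\le r}
\frac{\big(\sum_{i:X_i\in J_j}\eps_i\big)^2}{\sum_{i:X_i\in J_j}\eps_i^2}.
\]
The number $N$ of observations in $J_r$ is binomial with mean asymptotic to
$r^3/4$. The expected number of them with error $r^2$ is $O(1/r)$. So w.p.a.1 all
their errors equal $-r^{-2}$, and the term with $j=r$ equals $N\ge r^3/8$. Hence
$t_{HC,r}\to\infty$ in probability.
\end{example}

\begin{example}[(C2) cannot be dropped]
Let $\eps_i$ be standard normal and independent of $X_i$, so that (C1) holds. Take
$m=r^2$ and $Z_j=\varphi_j$. Let $W_j=\psi_j+\varphi_{\sqrt j}$ if $j$ is a
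perfect square, and $W_j=\psi_j$ otherwise. For any numbers of terms, a
reordering makes $E[P_iP_i']$ block diagonal, with blocks among $(1)$, $(2)$, and
$\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. The bounds in
Assumption~\ref{basis}(a) also hold, so Assumptions \ref{dgp}--\ref{rates} are
satisfied.

The expected number of observations in $J_{r^2}$ is $O(r^{-5})$. So w.p.a.1 the
last columns of $W$ and $Z$ coincide. Projecting out $W$ then leaves a zero column
in $\tilde Z$, the matrix $\tilde Z'\tilde\Sigma\tilde Z$ is singular, and the
statistic is not defined.
\end{example}

\end{document}
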